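# Singular Linear-Quadratic Control in Hilbert Space: Existence of Regular Solutions for a Class of Well-Posed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends to infinite dimension a theorem of Ferrante and Ntogramatzidis on non-impulsive solutions of the singular linear-quadratic (LQ) problem. We minimize the output energy of a well-posed system whose control and observation operators may be unbounded. We assume that the feedthrough has closed range, and that the response to an exponential pulse of unit energy and width $\tau$ is $O(\tau^\alpha)$ for every $\alpha<1/2$. Then every initial state has a locally square integrable optimal control if and only if a constrained generalized Riccati equation has a nonnegative solution. Equivalent geometric and transfer-function conditions are given, and all optimal controls are described. The closed range hypothesis cannot be dropped, and the exponent $1/2$ cannot be lowered: for each smaller positive exponent there are two stable systems with the same transfer function, only one of which has such optimal controls from every state.

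## I. Introduction

We study the infinite-horizon LQ problem with nonnegative cost and free endpoint, when the input weight $R$ may be singular and the state space may be infinite-dimensional. In finite dimension, optimal controls exist in general only as distributions [1], [2]. Building on [3], Ferrante and Ntogramatzidis [4, Theorem 1] showed that impulses can be avoided from every initial state exactly when the constrained generalized continuous algebraic Riccati equation (CGCARE) has a positive semidefinite solution. They gave two further equivalent conditions. Each combines finiteness of the cost with one other property: the existence of a symmetric solution, or the geometric identity $\mathcal S^\star=\mathcal R^\star$. Later work reduced the equation to a standard one [5], related it to the rank of the Popov function [6], and showed that it is generically unsolvable [7]. Descriptor systems with zero terminal state are treated in [8]. All these results are finite-dimensional.

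In infinite dimension, Riccati theory is well developed for coercive costs [9], [10]. Mikkola [11] relates optimal state feedback for well-posed systems to Riccati equations and, for bounded control operators, characterizes the existence of unique optimal stabilizing controls. For singular costs, Bucci and Pandolfi [12] study the value function. Hastir and Reis [13] derive an operator Lur'e equation, and point out that the infimum need not be attained. Opmeer and Staffans [14] obtain a Lur'e equation and an optimal proportional-derivative feedback under left invertibility and a finite cost condition. These two properties do not ensure an optimal control that is a function, as $\dot x=u$, $y=x$ shows. To our knowledge, no counterpart of the theorem of [4] is known for such systems.

We prove one for well-posed systems whose feedthrough has closed range and which satisfy the pulse estimate $(H_\alpha)$ below for every $\alpha<1/2$. This estimate holds for all bounded control operators, for retarded systems with input delays, and for the heat equation with Neumann control and boundary observation. No stabilizability, left invertibility or uniqueness is assumed, and the input space may be infinite-dimensional. We also show that neither hypothesis can be omitted and that the exponent is sharp.

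The necessity proof in [4] applies an impulse to a state in $B\ker R$ and uses the decomposition of [2]. Neither tool is available here, since $B\ker R$ need not even lie in the state space. We show instead that regular solvability limits the decay of the transfer function of the dissipation output (Proposition 3).

**Notation.** Hilbert spaces are complex and separable. The range, kernel, adjoint and Moore–Penrose inverse of $M$ are $\operatorname{im}M$, $\ker M$, $M^*$ and $M^\dagger$. Functions of time are defined on $[0,\infty)$. The space $L^2_\omega$ has norm $\|e^{-\omega t}f\|_{L^2}$, and $\hat f$ is the Laplace transform. The component of the resolvent set of $A$ that contains a right half-plane is $\rho_\infty(A)$. The constant $c$ may change from line to line.

### A. Preliminaries

Let $A$ generate a strongly continuous semigroup $\mathbb T_t$ on $H$, and let $B$ be bounded from $U$ to the extrapolation space $H_{-1}$. Give
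$$\mathcal D=\{(x,u)\in H\times U: Ax+Bu\in H\}$$
the graph norm, and let $\Gamma:\mathcal D\to Y$ be bounded. The system $\Sigma$ is
$$\dot x=Ax+Bu,\qquad y=\Gamma(x,u),\qquad x(0)=x_0. \tag{1}$$
It has a classical solution when $u\in C^2$ and $(x_0,u(0))\in\mathcal D$. We always assume that $\Sigma$ is *well-posed*, that is, these solutions satisfy
$$\|x(t)\|^2+\int_0^t\|y\|^2\le c_t\Big(\|x_0\|^2+\int_0^t\|u\|^2\Big),\qquad t>0.$$
By density, $x$ and $y=\Psi x_0+\mathbb Fu$ are then defined for all $x_0\in H$ and $u\in L^2_{\rm loc}$. Put
$$Cx=\Gamma(x,0),\qquad Z(s)=(s-A)^{-1}B,\qquad G(s)a=\Gamma(Z(s)a,a).$$
The transfer function $G$ is analytic on the resolvent set, and
$$G(\lambda)-G(s)=(s-\lambda)\,C(s-A)^{-1}Z(\lambda). \tag{2}$$

We use the following standard facts. For the first three see [15], [16].

- **(F1)** For large $\omega>0$, the maps $\Psi:H\to L^2_\omega$ and $\mathbb F:L^2_\omega\to L^2_\omega$ are bounded. For $\operatorname{Re}s>\omega$ and $u\in L^2_\omega$ we have $\hat y(s)=C(s-A)^{-1}x_0+G(s)\hat u(s)$. Also $\|Z(s)\|\le c(\operatorname{Re}s-\omega)^{-1/2}$.
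- **(F2)** A bounded analytic operator function on a right half-plane defines a causal, time-invariant, continuous operator on $L^2_{\rm loc}$. Products correspond to compositions.
- **(F3)** If $G(\sigma)\to D$ as $\sigma\to+\infty$, every trajectory satisfies $y(t)=C_\Lambda x(t)+Du(t)$ almost everywhere. Here $C_\Lambda x=\lim_{\sigma\to+\infty}\sigma C(\sigma-A)^{-1}x$, defined where the limit exists.
- **(F4)** A continuous linear map from a Fréchet space into $H$ either has meagre range or is onto and open [17, Theorem 2.11].
- **(F5)** $\int_\omega^\infty\|\hat u(\sigma)\|^2d\sigma\le\pi\|u\|^2_{L^2_\omega}$ [18, Chapter IX].

**Problem 1.** Given $x_0\in H$, minimize $J(x_0,u)=\int_0^\infty\|y(t)\|^2dt$ over $u\in L^2_{\rm loc}$, subject to (1).

The infimum is denoted by $V(x_0)$. A *regular solution* is a minimizer in $L^2_{\rm loc}$ with finite cost. The *finite cost condition* means that $V(x_0)<\infty$ for all $x_0$.

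For $T>0$ let $p(x)^2=\|\mathbb T_Tx\|^2+\int_0^T\|(\Psi x)(t)\|^2dt$. We say that $\Sigma$ satisfies $(H_\alpha)$ if, for some $T$ and $c$,
$$p(Z(s)a)\le c\,(\operatorname{Re}s)^{-1/2-\alpha}\|a\|\qquad\text{for all }a\in U\text{ and all large }\operatorname{Re}s. \tag{$H_\alpha$}$$
The state $Z(s)a$ is produced by the pulse $e^{st}a$, $t<0$, whose $L^2$ norm is $(2\operatorname{Re}s)^{-1/2}\|a\|$. Thus $(H_\alpha)$ bounds the response to a pulse of unit energy and width $\tau=1/\operatorname{Re}s$ by $c\tau^\alpha$. By (F1), every well-posed system satisfies $(H_0)$.

If $(H_\alpha)$ holds for some $\alpha>0$, the feedthrough $D=\lim_{\operatorname{Re}s\to\infty}G(s)$ exists (Lemma 1), and we put $R=D^*D$. For a bounded $X=X^*$ on $H$ and $z=(x,u)\in\mathcal D$, define
$$\ell_X(z)=2\operatorname{Re}\langle Xx,Ax+Bu\rangle+\|\Gamma z\|^2,\qquad \eta_X(z)=D^*\Gamma z+\lim_{\sigma\to+\infty}\sigma Z(\sigma)^*Xx.$$
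The limit gives a meaning to $B^*Xx$, in the manner of [9]. We say that $X$ *solves* CGCARE($\Sigma$) if, for every $z\in\mathcal D$, this limit exists and
$$\eta_X(z)\in\operatorname{im}R,\qquad \ell_X(z)=\langle R^\dagger\eta_X(z),\eta_X(z)\rangle. \tag{3}$$

Suppose that $B$ and $C$ are bounded and $D$ has closed range, and put $Q=C^*C$, $S=C^*D$. Then $\eta_X(z)=(S+XB)^*x+Ru$. Expanding (3) gives the equation of [4], understood as an identity of forms on the domain of $A$:
$$XA+A^*X-(S+XB)R^\dagger(S+XB)^*+Q=0,\qquad \ker R\subseteq\ker(S+XB).$$

Finally, we define two subspaces of $H$.

- $\mathcal R_0$ consists of the states visited by trajectories with $x(0)=0$ and $D^*y\equiv0$.
- $\mathcal N_0$ consists of the initial states from which some control with values in $(\ker R)^\perp$ gives $y\equiv0$.

## II. Main result

The labels (A)–(D) correspond to those of [4, Theorem 1].

**Theorem 1.** *Let $\Sigma$ be well-posed, let $(H_\alpha)$ hold for every $\alpha<1/2$, and let $D$ have closed range. Consider the statements:*

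- **(A)** *Problem 1 has a regular solution for every $x_0\in H$.*
- **(B)** *CGCARE($\Sigma$) has a solution $X\ge0$.*
- **(C)** *The finite cost condition holds and CGCARE($\Sigma$) has a self-adjoint solution.*
- **(D)** *The finite cost condition holds and $\mathcal R_0\subseteq\mathcal N_0$.*
- **(E)** *The finite cost condition holds and $\ker D^*G(s)=\ker G(s)$ on some right half-plane.*

*Then:*

*(i) Statements (A), (B), (D) and (E) are equivalent, and they imply (C).*

*(ii) If $R$ has finite rank and $\rho_\infty(A)$ meets the imaginary axis, all five statements are equivalent.*

*(iii) If (A) holds, CGCARE($\Sigma$) has a smallest nonnegative solution $\overline X$, and $V(x_0)=\langle\overline Xx_0,x_0\rangle$. Put $Fx=R^\dagger\eta_{\overline X}(x,0)$ on the domain of $A$, and define $F_\Lambda$ as in (F3). The regular solutions are exactly the controls satisfying*
$$u(t)=-F_\Lambda x(t)+v(t)\ \text{ a.e.},\qquad v\in L^2_{\rm loc}([0,\infty);\ker R). \tag{4}$$
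*Each pair $(x_0,v)$ determines exactly one of them.*

*(iv) If (A) fails, the initial states that have a regular solution form a meagre subset of $H$.*

The range of $D$ is automatically closed when $U$ or $Y$ is finite-dimensional. When $R$ has finite rank, the kernel condition in (E) says that $\operatorname{rank}G(s)=\operatorname{rank}R$ on a right half-plane. The spectral hypothesis in (ii) holds if $A$ has compact resolvent, or generates an analytic or an exponentially stable semigroup.

**Theorem 2.** *The hypotheses of Theorem 1 are needed in the following sense.*

*(i) For each $\alpha\in(0,1/2)$ there are two exponentially stable well-posed systems with $U=Y=\mathbb C$ that satisfy $(H_\alpha)$ and have the same self-adjoint $A$ and the same $G(s)=(s+1)^{-\alpha}$. Statements (B)–(E) fail for both. Statement (A) holds for one and fails for the other.*

*(ii) If the range of $D$ is not closed, (B) and (E) together do not imply (A), even for bounded $B$ and $C$.*

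*(iii) Without the spectral hypothesis, (C) does not imply (A), even for bounded $B$ and $C$, $U=\mathbb C$ and $R=0$.*

**Remark 1.** The estimate $(H_\alpha)$ can be checked directly in the following cases.

*Bounded control operators.* Here $\|Z(s)\|\le c/\operatorname{Re}s$, so $(H_{1/2})$ holds. The observation operator may be unbounded.

*Retarded systems.* Let
$$\dot\xi(t)=\sum_j\big(A_j\xi(t-h_j)+B_ju(t-h_j)\big),\qquad y(t)=\sum_jC_j\xi(t-h_j)+Du(t),$$
with finitely many matrix coefficients and $0\le h_j\le h$. The state consists of $\xi(t)$ and the $L^2(-h,0)$ histories of $\xi$ and $u$. Then $Z(s)a=(\xi_s,e^{s\cdot}\xi_s,e^{s\cdot}a)$ with $\|\xi_s\|\le c\|a\|/\operatorname{Re}s$. The stored input has $L^1$ norm at most $\|a\|/\operatorname{Re}s$, and it has left the state by time $h$. Gronwall's inequality gives $(H_{1/2})$ with $T=h$.

*Parabolic systems.* Let $\mathbb T_t$ be analytic, with fractional power spaces $H_\theta$. Let $B:U\to H_{-\beta}$ and $C:H_\gamma\to Y$ be bounded, where $0\le\beta,\gamma<1/2$. For $0\le\theta<1/2-\gamma$, the usual semigroup and resolvent bounds give
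$$p(x)\le c\|x\|_{-\theta},\qquad \|Z(s)a\|_{-\theta}\le c|s|^{-1+\max(\beta-\theta,0)}\|a\|.$$
Hence $(H_\alpha)$ holds for $\alpha<\min(1/2,\,1-\beta-\gamma)$. Consider the heat equation on a smooth bounded domain, with Neumann control and observation of the boundary trace, both in $L^2$ of the boundary. Any $\beta,\gamma\in(1/4,1/2)$ are allowed [19], so $(H_\alpha)$ holds for every $\alpha<1/2$.

## III. Ancillary results and proof of the main result

Until Section III-B we assume that $D$ has closed range and that $(H_\alpha)$ holds for *some* $\alpha>0$. The full hypothesis on $\alpha$ enters only through Proposition 3. We write $U_1=(\ker R)^\perp=\operatorname{im}R$ and $U_2=\ker R$. A subscript 1 on a transfer function or on $\mathbb F$ denotes restriction to inputs in $U_1$.

**Lemma 1.** *If a well-posed system satisfies $(H_\alpha)$ with $\alpha>0$, there is a bounded $D$ with $\|G(s)-D\|=O((\operatorname{Re}s)^{-\alpha})$.*

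*Proof.* After time $T$, the function $\Psi x$ is a shift of $\Psi\mathbb T_Tx$. Hence $\|\Psi x\|_{L^2_\omega}\le c\,p(x)$. By Cauchy–Schwarz,
$$\|C(s-A)^{-1}x\|\le c(\operatorname{Re}s-\omega)^{-1/2}p(x).$$
By (2), $G'(s)=-C(s-A)^{-1}Z(s)$, so $\|G'(s)\|\le c(\operatorname{Re}s)^{-1-\alpha}$ for large $\operatorname{Re}s$. Integration along a horizontal line gives a limit with the stated rate. Integration along vertical segments shows that the limit is the same on every line. ∎

It follows that $D^*G_1(s):U_1\to U_1$ tends to the invertible operator $R|_{U_1}$. Thus $(D^*G_1)^{-1}$ is bounded and analytic on a right half-plane. There we set
$$M=(D^*G_1)^{-1}D^*,\qquad G_0=(I-G_1M)\,G|_{U_2}.$$
The kernel of $D^*G(s)$ consists of the vectors $v-M(s)G(s)v$ with $v\in U_2$, and $G(s)$ maps such a vector to $G_0(s)v$. Since $MG_1=I$,
$$\ker D^*G(s)=\ker G(s)\iff G_0(s)=0\iff G(s)=G_1(s)M(s)G(s). \tag{5}$$
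If $R$ has finite rank $r$, then $D^*G(s)$ has rank $r$, so the conditions in (5) are equivalent to $\operatorname{rank}G(s)\le r$, and hence to $\operatorname{rank}G(s)=r$.

**Lemma 2.** *If the finite cost condition fails, the set $\{V<\infty\}$ is meagre. If it holds, then $V(x)=\langle\overline Xx,x\rangle$ for a bounded $\overline X\ge0$, and $\ell_{\overline X}\ge0$.*

*Proof.* The triples $(x_0,u,y)$ with $y=\Psi x_0+\mathbb Fu$ form a closed subspace of the Fréchet space $H\times L^2_{\rm loc}\times L^2$. Its projection to $H$ has range $\{V<\infty\}$. By (F4), either this range is meagre or the projection is onto and open. In the second case $V\le1$ on a ball about the origin.

The square integrable outputs from $x_0$ then form a coset of $\mathcal Y=\operatorname{im}\mathbb F\cap L^2$. Let $\Theta x_0$ be their common projection on $\mathcal Y^\perp$. The map $\Theta$ is linear and $V(x_0)=\|\Theta x_0\|^2$. So $\Theta$ is bounded, and we take $\overline X=\Theta^*\Theta$.

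Concatenation of controls gives $V(x_0)\le\int_0^t\|y\|^2+V(x(t))$. For $(x_0,a)\in\mathcal D$, take $u\equiv a$ and differentiate at $t=0$. This gives $\ell_{\overline X}(x_0,a)\ge0$. ∎

Next we use the dissipation output, a standard construction (see [13, Section 3]). Let $X\ge0$ be bounded with $\ell_X\ge0$. Since $\ell_X$ is a bounded nonnegative form on $\mathcal D$, there are a Hilbert space $W$ and a bounded $L:\mathcal D\to W$ with *dense range* such that $\ell_X(z)=\|Lz\|^2$. Along classical solutions, $w=L(x,u)$ satisfies
$$\langle Xx_0,x_0\rangle+\int_0^t\|w\|^2=\int_0^t\|y\|^2+\langle Xx(t),x(t)\rangle. \tag{6}$$
Therefore replacing $\Gamma$ by $L$ gives a well-posed system $\Sigma_X$, and (6) extends to all trajectories. Put $Kx=L(x,0)$ and $\Xi(s)a=L(Z(s)a,a)$. Since $AZ(s)a+Ba=sZ(s)a$,
$$\|\Xi(s)a\|^2=\|G(s)a\|^2+2\operatorname{Re}s\,\langle XZ(s)a,Z(s)a\rangle. \tag{7}$$

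**Lemma 3.** *Let $X\ge0$ and $\ell_X\ge0$. There is a bounded $\Omega:U\to W$ such that $\|\Xi(s)-\Omega\|=O((\operatorname{Re}s)^{-\alpha})$ for every $\alpha>0$ for which $\Sigma$ satisfies $(H_\alpha)$. Moreover,*
$$\Omega^*\Omega=R,\qquad \eta_X(z)=\Omega^*Lz\quad(z\in\mathcal D),$$
*and $X$ solves CGCARE($\Sigma$) if and only if $\Omega$ is onto.*

*Proof.* Take $u=0$ and $t=T$ in (6). The right side is at most $c\,p(x_0)^2$, and both terms on the left are nonnegative. So $\Sigma_X$ satisfies $(H_\alpha)$, and Lemma 1 gives $\Omega$. Also $\langle Xx_0,x_0\rangle\le c\,p(x_0)^2$, so the last term of (7) is $O((\operatorname{Re}s)^{-2\alpha})$. Hence $\Omega^*\Omega=R$.

Polarize $\ell_X=\|L\cdot\|^2$ at the points $z=(x,u)$ and $(Z(\sigma)a,a)$, with $\sigma$ real. Since $a$ is arbitrary,
$$\Xi(\sigma)^*Lz=\sigma Z(\sigma)^*Xx+Z(\sigma)^*X(Ax+Bu)+G(\sigma)^*\Gamma z.$$
As $\sigma\to+\infty$ we have $\|Z(\sigma)\|\to0$. Thus $\eta_X(z)$ exists and equals $\Omega^*Lz$.

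Since $\|\Omega a\|=\|Da\|$, the range of $\Omega$ is closed and $\operatorname{im}\Omega^*=\operatorname{im}R$. The first condition in (3) therefore holds. The operator $P=\Omega R^\dagger\Omega^*$ is the orthogonal projector onto $\operatorname{im}\Omega$, and the second condition in (3) reads $\|Lz\|=\|PLz\|$ for all $z$. As $L$ has dense range, this means $P=I$. ∎

**Lemma 4.** *Under the finite cost condition, $u$ is a regular solution for $x_0$ if and only if the output $w$ of $\Sigma_{\overline X}$ vanishes identically.*

*Proof.* If $u$ is optimal, then $V(x_0)\ge\int_0^t\|y\|^2+V(x(t))$ for all $t$, and (6) gives $w\equiv0$. If $w\equiv0$, then (6) gives $J(x_0,u)\le V(x_0)$. ∎

The first proposition shows that (B) implies (C) and (E).

**Proposition 1.** *Let $X\ge0$ solve CGCARE($\Sigma$). For each $x_0$ and each $U_2$-valued $v\in L^2_{\rm loc}$, exactly one control with $U_2$-component $v$ gives $w\equiv0$. Moreover, $V(x_0)\le\langle Xx_0,x_0\rangle$, and (E) holds.*

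*Proof.* By (3), $\ell_X\ge0$. By Lemma 3, $\Xi_1(s)$ tends to the isomorphism $\Omega|_{U_1}:U_1\to W$. So $\Xi_1^{-1}$ is bounded and analytic on a right half-plane. By (F2), the equation $w\equiv0$ can be solved uniquely for the $U_1$-component of $u$. For this control, (6) gives $J(x_0,u)\le\langle Xx_0,x_0\rangle$.

Let $\operatorname{Re}s$ be large and $D^*G(s)a=0$. Put $a'=a-\Xi_1(s)^{-1}\Xi(s)a$. Then $\Xi(s)a'=0$, and (7) gives $G(s)a'=0$. Hence $D^*G(s)(a-a')=0$ with $a-a'\in U_1$. It follows that $a=a'$, so $G(s)a=0$. ∎

**Proposition 2.** *Statement (E) implies (A).*

*Proof.* Let $\mathbb M$ be the operator associated with $M$ by (F2). By (5), $\mathbb F=\mathbb F_1\mathbb M\mathbb F$. Consequently
$$\operatorname{im}\mathbb F=\{y\in L^2_{\rm loc}:\mathbb F_1\mathbb My=y\},$$
which is closed in $L^2_{\rm loc}$. The set $(\Psi x_0+\operatorname{im}\mathbb F)\cap L^2$ is thus a closed affine subset of $L^2$. It is nonempty by the finite cost condition. Its element of least norm is the output of a regular solution. ∎

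We now come to the main step, the implication (A) ⇒ (B).

**Proposition 3.** *Let $(H_\alpha)$ hold for every $\alpha<1/2$. If (A) holds, then $\overline X$ solves CGCARE($\Sigma$).*

*Proof.* By Lemma 2 we can form $\Sigma_{\overline X}$. By Lemma 3 we must show that $\Omega$ is onto. Its range is closed, so it suffices to show that $\ker\Omega^*=0$.

*Step 1: a uniform bound on optimal controls.* The pairs $(x_0,u)\in H\times L^2(0,1;U)$ that give $w=0$ on $[0,1]$ form a closed subspace. By (A) and Lemma 4, it projects onto $H$. By (F4) and well-posedness, there is $b\ge1$ such that every $x_0$ has such a control with
$$\|u\|_{L^2(0,1)}\le b\|x_0\|,\qquad \|x(1)\|\le b\|x_0\|.$$
Repeat this choice on successive unit intervals, and fix $\omega>\log b$ large enough for (F1). Every $x_0$ then has a control with
$$w\equiv0,\qquad\|u\|_{L^2_\omega}\le c\|x_0\|. \tag{8}$$
For this control, (F1) applied to $\Sigma_{\overline X}$ gives
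$$K(\sigma-A)^{-1}x_0+\Xi(\sigma)\hat u(\sigma)=0,\qquad\sigma>\omega. \tag{9}$$

*Step 2: $\Xi(\sigma)$ has dense range.* By (9), $\operatorname{im}K\subseteq\operatorname{im}\Xi(\sigma)$. If $(x,a)\in\mathcal D$, then $x-Z(\sigma)a$ lies in the domain of $A$, and
$$L(x,a)=K(x-Z(\sigma)a)+\Xi(\sigma)a.$$
So $\operatorname{im}\Xi(\sigma)$ contains the dense subspace $\operatorname{im}L$.

Suppose now that $\Omega^*w_0=0$ with $w_0\ne0$, and put $g(\sigma)=\|\Xi(\sigma)^*w_0\|$. This function is continuous and strictly positive on $(\omega,\infty)$. By Lemma 3,
$$g(\sigma)=O(\sigma^{-\alpha})\qquad\text{for every }\alpha<1/2. \tag{10}$$

*Step 3: an integral inequality.* Fix $\lambda\ge2\omega$ and let $a=\Xi(\lambda)^*w_0/g(\lambda)$, a unit vector. Let $u$ be the control (8) for $x_0=Z(\lambda)a$. By (F1), $\|u\|^2_{L^2_\omega}\le c/\lambda$, with $c$ independent of $\lambda$. Combining (9) with (2) for $\Sigma_{\overline X}$ gives
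$$\Xi(\lambda)a=\Xi(\sigma)\big[a-(\sigma-\lambda)\hat u(\sigma)\big],\qquad\sigma>\lambda.$$
Taking the inner product with $w_0$, we obtain $g(\lambda)\le g(\sigma)(1+\sigma\|\hat u(\sigma)\|)$. Therefore
$$\frac{g(\lambda)^2}{\sigma^2g(\sigma)^2}\le\frac2{\sigma^2}+2\|\hat u(\sigma)\|^2.$$
Integrate over $\sigma>\lambda$ and use (F5). This gives a constant $\kappa>0$ such that
$$q(\lambda):=\int_\lambda^\infty\frac{d\sigma}{\sigma^2g(\sigma)^2}\le\frac{\kappa}{\lambda\,g(\lambda)^2}\qquad\text{for all }\lambda\ge2\omega. \tag{11}$$

*Step 4: the contradiction.* We use a self-improvement argument of the kind familiar from weighted Hardy inequalities. The right side of (11) equals $-\kappa\lambda q'(\lambda)$. So $\lambda^{1/\kappa}q(\lambda)$ is nonincreasing, and $q(\lambda)=O(\lambda^{-1/\kappa})$. On the other hand, (10) gives $q(\lambda)\ge c_\alpha\lambda^{-(1-2\alpha)}$ for large $\lambda$, with $c_\alpha>0$. These bounds are incompatible once $0<1-2\alpha<1/\kappa$. Hence $\ker\Omega^*=0$. ∎

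Thus (A), (B) and (E) are equivalent under the hypotheses of Theorem 1. The next result gives part (ii). It adapts the finite-dimensional rank argument of [6, Theorem 1].

**Proposition 4.** *If $R$ has finite rank $r$ and $\rho_\infty(A)$ meets the imaginary axis, then (C) implies (E).*

*Proof.* Let $X=X^*$ solve (3). For purely imaginary $s\in\rho_\infty(A)$,
$$\|G(s)a\|^2=\ell_X(Z(s)a,a)=\|(R^\dagger)^{1/2}\eta_X(Z(s)a,a)\|^2.$$
The map $\eta_X$ is linear with values in an $r$-dimensional space. Hence $\operatorname{rank}G(s)\le r$ on an interval of the imaginary axis. For any vectors $a_i\in U$ and $y_j\in Y$, the analytic function $\det[\langle G(s)a_i,y_j\rangle]_{i,j=1}^{r+1}$ vanishes on this interval, and so on $\rho_\infty(A)$. Thus $\operatorname{rank}G(s)\le r$ on a right half-plane, which gives the conditions in (5). ∎

*Proof of Theorem 1(iii) and (iv).* Under (A), the operator $\overline X$ solves CGCARE($\Sigma$) by Proposition 3, and it is the smallest nonnegative solution by Proposition 1. By Lemma 3, $F=R^\dagger\Omega^*K$, and $R^\dagger\Omega^*:W\to U_1$ is an isomorphism. Applying (F3) to $\Sigma_{\overline X}$ gives
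$$R^\dagger\Omega^*w(t)=F_\Lambda x(t)+R^\dagger Ru(t)\quad\text{a.e.}$$
So $w\equiv0$ is equivalent to (4). Lemma 4 and Proposition 1 now give (iii).

If the finite cost condition fails, (iv) follows from Lemma 2. Otherwise, by Lemma 4, the optimal pairs $(x_0,u)$ form a closed subspace of $H\times L^2_{\rm loc}$. If (A) fails, its projection to $H$ is not onto, and so has meagre range by (F4). ∎

When the input is not weighted at all, condition (E) gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $R=0$. Then (A) holds if and only if $\mathbb F=0$ and $\Psi x_0\in L^2$ for every $x_0$.*

### A. Geometric conditions

The following proposition shows that (D) and (E) are equivalent, which completes the proof of Theorem 1.

**Proposition 5.** *We have $\mathcal R_0\subseteq\mathcal N_0$ if and only if $G_0=0$ on a right half-plane.*

*Proof.* Let $\mathbb G_0$ be the operator associated with $G_0$. Write $u=u_1+v$, with components in $U_1$ and $U_2$. The operator $D^*\mathbb F_1$ is invertible by (F2). So a trajectory from the origin satisfies $D^*y\equiv0$ exactly when $u_1=-\mathbb M\mathbb Fv$, and its output is then $\mathbb G_0v$.

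Let $G_0=0$, and let $x(t)$ lie on such a trajectory. Replace $v$ by $v1_{[0,t]}$ and adjust $u_1$ accordingly. By causality, $x(t)$ is unchanged. The new trajectory has zero output, and its input lies in $U_1$ after time $t$. Hence $x(t)\in\mathcal N_0$.

Conversely, let $\mathcal R_0\subseteq\mathcal N_0$, and take $v=a1_{[0,t]}$ with $a\in U_2$. After time $t$, the input is the unique $U_1$-valued control from $x(t)$ that gives $D^*y\equiv0$. Since $x(t)\in\mathcal N_0$, this control gives $y\equiv0$. Hence the step response $h=\mathbb G_0(a1_{[0,\infty)})$ satisfies $h(\cdot+t)=h$ almost everywhere, for every $t>0$. So $h$ is constant, and $G_0(s)a$ does not depend on $s$. Since $G_0(s)\to0$ as $\operatorname{Re}s\to\infty$, we get $G_0(s)a=0$. ∎

**Remark 2.** Theorem 1 contains [4, Theorem 1]. In finite dimension all our hypotheses hold, including those of (ii). The control (4) with $v=0$ is $C^\infty$, as the definition of regularity in [4] requires. Real data are handled by complexification, which gives a real $\overline X$.

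To compare the two versions of (D), put $A_0=A-BR^\dagger S^*$ and $C_0=C-DR^\dagger S^*$. Then $\mathcal R_0$ is the reachable subspace of $(A_0,B|_{\ker R})$, already used in [4], and $\mathcal N_0$ is the unobservable subspace of $(C_0,A_0)$. Let $\mathcal S^\star$ be the smallest input-containing subspace and $\mathcal R^\star$ the largest output-nulling reachability subspace [20]. Since $\mathcal R_0$ is input-containing, $\mathcal R^\star\subseteq\mathcal S^\star\subseteq\mathcal R_0$.

If $\mathcal R_0\subseteq\mathcal N_0$, then $\mathcal R_0\subseteq\mathcal R^\star$, so $\mathcal S^\star=\mathcal R^\star$. Conversely, let $\mathcal S^\star=\mathcal R^\star$. This subspace is output-nulling, so it lies in $\ker C_0$. Being also input-containing, it is $A_0$-invariant and contains $B\ker R$. Hence $\mathcal R_0\subseteq\mathcal R^\star\subseteq\mathcal N_0$.

### B. Sharpness of the hypotheses

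*Proof of Theorem 2(i).* Let $H=L^2(0,\infty)$ and $k=\sin(\pi\alpha)/\pi$. Consider
$$\partial_tx(t,\xi)=-(1+\xi)\,x(t,\xi)+b(\xi)u(t),\qquad y(t)=\int_0^\infty d(\xi)\,x(t,\xi)\,d\xi.$$
For the first system take $b=1$ and $d=k\xi^{-\alpha}$. For the second take $b=k\xi^{-\alpha}$ and $d=1$. In both cases
$$G(s)=k\int_0^\infty\frac{\xi^{-\alpha}}{s+1+\xi}\,d\xi=(s+1)^{-\alpha},$$
and $\mathbb F$ is convolution with a multiple of $e^{-t}t^{\alpha-1}$. Both $b$ and $d$ lie in $L^2+L^\infty$. So the input-to-state map and $\Psi:H\to L^2$ are bounded, by Cauchy–Schwarz and (F5). Both systems are therefore well-posed.

With $\sigma=\operatorname{Re}s>0$, we have $\|\mathbb T_TZ(s)\|\le c/\sigma$ and
$$|(\Psi Z(s)1)(t)|\le k\int_0^\infty\frac{\xi^{-\alpha}e^{-\xi t}}{\sigma+\xi}\,d\xi=\sigma^{-\alpha}h(\sigma t).$$
Here $h$ is the Laplace transform of $k\xi^{-\alpha}/(1+\xi)$, so $h\in L^2$ by (F5). This proves $(H_\alpha)$. Since $D=0$ and $G\ne0$, statement (E) fails. Propositions 1, 4 and 5 need only one positive $\alpha$, and they show that (B), (C) and (D) fail as well.

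For the first system and any $x_0\in H$, define the analytic function
$$\hat u(s)=-k(s+1)^\alpha\int_0^\infty\frac{\xi^{-\alpha}x_0(\xi)}{s+1+\xi}\,d\xi,\qquad\operatorname{Re}s>0.$$
Put $r=1+\operatorname{Re}s+|\operatorname{Im}s|$. Then $|s+1|\le r$ and $|s+1+\xi|\ge(r+\xi)/\sqrt2$. Hence
$$|\hat u(s)|\le\sqrt2\,k\,f(r),\qquad f(r)=\int_0^\infty\frac{\theta^{-\alpha}|x_0(r\theta)|}{1+\theta}\,d\theta.$$
By Minkowski's inequality,
$$\|f\|_{L^2}\le\|x_0\|\int_0^\infty\frac{\theta^{-\alpha-1/2}}{1+\theta}\,d\theta,$$
which is finite because $\alpha<1/2$. So $\hat u$ belongs to the Hardy space of the right half-plane, and it is the transform of some $u\in L^2$. This control gives $y\equiv0$, so (A) holds.

For the second system, $\mathbb FL^2$ contains every $H^1$ function vanishing at $0$, because $(s+1)^{\alpha-1}$ is bounded for $\operatorname{Re}s>0$. Thus $\mathbb FL^2$ is dense in $L^2$ and $V=0$. A regular solution must therefore satisfy $\mathbb Fu=-\Psi x_0$. By Young's inequality, $\|\mathbb Fu\|_{L^2(0,\tau)}=O(\tau^\alpha)$ as $\tau\to0$.

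Take $x_0(\xi)=\xi^{-(1+\alpha)/2}1_{\{\xi>1\}}$. Integrating over $1/t<\xi<2/t$ gives $(\Psi x_0)(t)\ge c\,t^{(\alpha-1)/2}$ for $t\le1$, with $c>0$. So $\|\Psi x_0\|_{L^2(0,\tau)}\ge c\tau^{\alpha/2}$, and this state has no regular solution. ∎

*Proof of Theorem 2(ii).* On $H=U=Y=\ell^2$ take
$$A=\operatorname{diag}(-n),\quad B=I,\quad C=-2I,\quad D=\operatorname{diag}(1/n),\quad X=\operatorname{diag}(2/n).$$
Direct computation gives $\eta_X(x,u)=Ru$ and $\ell_X(x,u)=\|Du\|^2$, so (B) holds. The control $u=0$ has finite cost and $D^*$ is injective, so (E) holds.

The identity $y\equiv0$ means $u_n=2nx_n$, and hence $x_n(t)=e^{nt}x_n(0)$. So $V$ vanishes on finitely supported sequences. By Lemma 2, whose proof uses only well-posedness, $V$ is continuous, and therefore $V=0$. For $x_n(0)=1/n$, a regular solution would give $x(t)=(e^{nt}/n)_n$, which is not in $\ell^2$ for $t>0$. So (A) fails. ∎

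*Proof of Theorem 2(iii).* Let $\mathbb T_t$ be the right shift on $H=L^2(0,\infty)$, so that $Ax=-x'$ with $x(0)=0$. Take
$$Bu=1_{(0,1)}u,\qquad Cx=x|_{(1,2)}\in L^2(1,2),\qquad D=0.$$
Let $X$ be multiplication by $\varphi(\xi)=-\min\{\max(\xi-1,0),1\}$. Then $XB=0$, and integration by parts gives
$$2\operatorname{Re}\langle Xx,Ax\rangle=\int_0^\infty\varphi'|x|^2=-\|Cx\|^2.$$
So $X$ solves CGCARE($\Sigma$). Also $J(x_0,0)\le\|x_0\|^2$, and (C) holds. But $C\mathbb T_tB\ne0$ for $0<t<2$, so $\mathbb F\ne0$. By Corollary 1, (A) fails. ∎

## IV. Concluding remarks

The constrained generalized Riccati equation characterizes regular solvability for every well-posed system whose feedthrough has closed range and which satisfies $(H_\alpha)$ for all $\alpha<1/2$. In this class, once the cost is known to be finite, the question is decided by the transfer function alone. If $(H_\alpha)$ is assumed only for a fixed $\alpha\in(0,1/2)$, Theorem 2 shows that no test based on the transfer function alone can exist, even for stable systems. We have not obtained an explicit criterion in that range, or for feedthrough operators whose range is not closed.
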